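# How Much Can Long Training Hurt on a Fixed Problem? A Square-Root Law for GD and SGD in Realizable Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for gradient methods in smooth stochastic convex optimization (SCO) usually choose the hard problem after the sample size $n$. We ask how much long training can hurt when one problem has to be hard at all sample sizes. We answer this up to logarithmic factors for realizable quadratic losses of arbitrary rank and dimension. For a training horizon $\eta T\ge n$, the worst-case excess risk of Gradient Descent (GD) and Stochastic Gradient Descent (SGD), averaged over the sample sizes in $[n,2n)$, is
$$\tilde\Theta\left(\min\left\{\frac{\sqrt{\eta T}}{n^{3/2}},\ \frac1{\sqrt n}\right\}\right).$$
This is the geometric mean of the known stability bound and the rate $1/n$ conjectured by Zhang, Teng and Zhang. A single problem attains it at every large sample size and every horizon. We also determine the rate for every shorter window of sample sizes. Under the same averaging, ridge regression and the limit point of GD have risk $O(1/n)$, so the overfitting is transient, while an accelerated heavy-ball method has no polynomial rate. The square root arises by continuing the ridge path to imaginary penalties, and the hard instance is built from a discrete half-derivative.

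## 1 Introduction

A learning problem is *realizable* if one model minimizes the loss of every example. For smooth convex realizable losses, stability arguments bound the excess risk of GD and SGD by
$$O\left(\frac1{\eta T}+\frac{\eta T}{n^2}\right),\tag{1}$$
where $\eta$ is the step-size, $T$ the number of steps and $n$ the sample size (Lei and Ying, 2020; Nikolakakis et al., 2023). Zhang, Teng and Zhang (2023) gave matching lower bounds for $\eta T=O(n)$. For longer horizons their lower bound stays at $1/n$, and they conjectured that this is the true rate. Their evidence came from dimension one and from linear regression.

All of their hard instances are quadratic, and the main one is tuned to the sample size: it has $n$ types of example, and its analysis needs each type to be drawn exactly once. A worst-case bound permits such tuning. However, a problem that is hard with exactly $n$ examples could be easy with a few more, in which case the bound says little about its learning curve. This suggests a different question.

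> *How badly can GD overfit on a realizable quadratic problem that is not tuned to the sample size?*

The answer is neither the conjectured rate nor the stability bound.

**Our contributions.** Table 1 summarizes the results.

- We determine, up to logarithms, the worst-case risk of GD and SGD over any window of $W\le n$ consecutive sample sizes starting at $n$, at every horizon. The upper bound holds on average over the window, and the lower bound holds at every point of it.
- We construct one problem that attains the rate for $W=n$ at all large sample sizes and all horizons. It refutes the conjecture by a polynomial factor without depending on $n$, $\eta$ or $T$.
- We separate three methods. At long horizons, the averaged rates of ridge regression, GD and an accelerated heavy-ball method are $n^{-1}$, $n^{-1/2}$ and $1$, up to logarithms.

The lower bounds apply to realizable smooth SCO in general. The upper bounds are proved for quadratic losses only. We have not optimized the powers of the logarithms.

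**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$ and $\|v\|_B^2=\langle v,Bv\rangle$. Inner products are linear in the second argument. The letters $c,C$ denote positive absolute constants that may change between lines, and $n_0$ is a sufficiently large absolute constant. A tilde hides logarithmic factors. The all-one vector is $\mathbf 1$, and $\mathbf 1_{\le j}$ is the indicator of the first $j$ coordinates.

## 2 Preliminaries

Let $z_1,z_2,\dots$ be i.i.d. examples from a distribution $D$. The population risk is $F(w)=\mathbb E f(w,z)$. The empirical risk of $S=(z_1,\dots,z_m)$ is $F_S(w)=\frac1m\sum_{i\le m}f(w,z_i)$.

### 2.1 Gradient Methods

GD and SGD start from $w_1$ and use the respective updates
$$w_{t+1}=w_t-\eta\nabla F_S(w_t),\qquad w_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t}),$$
where the $i_t$ are independent and uniform on $[m]$. Their outputs $w_{\rm GD}$ and $w_{\rm SGD}$ are the averages $\frac1T\sum_{t=1}^Tw_t$. The *horizon* is $\tau=\eta T$. We assume throughout that $0<\eta\le1$ and $\tau\ge1$. Ridge regression with horizon $\tau$ outputs the minimizer of $F_S(w)+\|w-w_1\|^2/(2\tau)$.

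### 2.2 Realizable Quadratic SCO

**Definition 1.** A *problem* consists of a separable Hilbert space, a deterministic initial point with $\|w_1\|\le1$, a distribution $D$, and losses
$$f(w,z)=\tfrac12\langle w,A_zw\rangle,\qquad 0\preceq A_z\preceq I.$$

These are the convex, $1$-smooth, realizable quadratics, with the common minimizer translated to $w^*=0$. Equivalently, they are noiseless linear regression problems with any number of outputs. We work over $\mathbb C$. This changes nothing: a real problem can be complexified, and a complex problem is a real problem of twice the dimension with the same iterates and losses.

Put $A=\mathbb EA_z$, $A_i=A_{z_i}$, $H_m=\sum_{i\le m}A_i$ and $\hat A_m=H_m/m$. For a random vector $v$, define the seminorm $\|v\|_{\rm pop}=(\mathbb E\|v\|_A^2)^{1/2}$. The excess risk of GD with $m$ examples is $R_m^{\rm GD}=\frac12\|w_{\rm GD}\|_{\rm pop}^2$, and similarly for other methods.

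**Direct sums.** Given problems $\mathcal P_k$ and nonnegative weights with $\sum_k\lambda_k\le1$, their direct sum has block-diagonal losses, an independent example in each block, and initial point $\bigoplus_k\sqrt{\lambda_k}\,w_1^{(k)}$. For every method in this paper, its risk is the weighted sum of the risks of the blocks.

## 3 Overview of Results: Training Horizon and Windows of Sample Sizes

For $W\in[n]$, define
$$\mathcal I=\{n,\dots,n+W-1\},\qquad \rho=\min\left\{1,\frac{\tau}{n^2}\right\},\qquad \Psi(n,W,\tau)=\frac1\tau+\min\left\{\rho,\sqrt{\frac\rho W}\right\}.$$
Theorems 2 and 6 show that, for both GD and SGD,
$$\sup_{\text{problems}}\ \min_{m\in\mathcal I}R_m\qquad\text{and}\qquad\sup_{\text{problems}}\ \frac1W\sum_{m\in\mathcal I}R_m$$
equal $\Psi(n,W,\tau)$ up to powers of $\log n$.

Thus the stability term $\rho$ can be attained at about $1/\rho$ consecutive sample sizes. Over longer windows the attainable risk falls like $W^{-1/2}$. Table 1 shows the case $W=n$.

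| | $\tau\le n$ | $n\le\tau\le n^2$ | $n^2\le\tau<\infty$ | limit $\tau\to\infty$ |
|---|---|---|---|---|
| Earlier upper bound (1) | $O(1/\tau)$ | $O(\tau/n^2)$ | $O(1)$ | $O(1)$ |
| Lower bound of Zhang et al. | $\Omega(1/\tau)$ | $\Omega(1/n)$ | $\Omega(1/n)$ | $\Omega(1/n)$ |
| **GD and SGD** (Sections 4, 5) | $\tilde\Theta(1/\tau)$ | $\tilde\Theta(\sqrt\tau/n^{3/2})$ | $\tilde\Theta(1/\sqrt n)$ | $\tilde\Theta(1/n)$ |
| Ridge (Lemma 5) | $O(1/\tau)$ | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ |
| Heavy ball, $\tau=T^2$ (Theorem 4) | | | $\tilde\Theta(1)$ | |

*Table 1: Worst-case excess risk, averaged over the sample sizes in $[n,2n)$. In the last column the problem is fixed before the limit is taken.*

## 4 Main Theorems: Lower Bounds at Many Sample Sizes

The proofs for this section are in Appendix A.

### 4.1 A Window of Sample Sizes

**Theorem 2.** *For every $n\ge n_0$, $W\in[n]$ and $\tau_0\ge1$, there is a finite-dimensional problem such that, for all $m\in\mathcal I$ and all $\eta,T$ with $\tau\in[\tau_0,2\tau_0]$,*
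$$R_m^{\rm SGD}\ge R_m^{\rm GD}\ge\frac{c\,\Psi(n,W,\tau)}{\log^{33}n}.$$

The iterates never leave the unit ball, where the losses are $1$-Lipschitz. The bound therefore also holds when the iterates are projected onto that ball.

### 4.2 One Problem for All Sample Sizes and Horizons

With $W=n$, Theorem 2 covers a full dyadic range of both parameters. The ranges can be combined at a logarithmic cost.

**Theorem 3.** *There is a single problem such that, for all $n\ge2n_0$ and all $\eta,T$,*
$$R_n^{\rm SGD}\ge R_n^{\rm GD}\ge\frac{c\,\Psi(n,n,\tau)}{\log^{35}n\,\log^2(2\tau)}.$$

For example, $n$ epochs of SGD with $\eta=1$ have risk $\tilde\Omega(n^{-1/2})$ on this problem for every large $n$, whereas one epoch has risk $O(1/n)$. By Theorem 6, no problem satisfies a polynomially larger bound for all $n$ and $\tau$.

### 4.3 Momentum

Consider the heavy-ball method
$$w_{t+1}=w_t+\frac{t-1}{t+1}(w_t-w_{t-1})-\frac t{t+1}\nabla F_S(w_t),\tag{2}$$
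with output $w_T$. It is a Chebyshev-type iteration of the kind studied by Flammarion and Bach (2015). Its training loss on quadratics is $O(1/T^2)$, so $T^2$ plays the role of the horizon.

**Theorem 4.** *For every $T\ge n\ge n_0$, there is a finite-dimensional problem on which method (2) has excess risk at least $c/\log^{36}n$ at every sample size in $[n,2n)$.*

## 5 Upper Bounds over a Window

### 5.1 Ridge Regression and the Limit of GD

For $\zeta\in\mathbb C\setminus(-\infty,0]$, let
$$u_m(\zeta)=(I+\zeta H_m)^{-1}w_1.$$
Ridge regression outputs $u_m(\tau/m)$. As $\tau\to\infty$, both ridge and GD converge to the projection of $w_1$ onto $\ker H_m$, whose risk we call $R_m^\infty$. The next lemma is a form of the telescoping argument for online ridge regression (see Zhdanov and Kalnishkan, 2013).

**Lemma 5.** *For every problem and every real $s>0$,*
$$\sum_{m\ge1}\|u_m(s)\|_{\rm pop}^2\le1+\frac1s.\tag{3}$$
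*Moreover, $\sum_{m\ge1}R_m^\infty\le\frac12$ and $\sum_{m\in\mathcal I}R_m^{\rm ridge}\le1+2n/\tau$.*

*Proof.* The difference $d=u_m(s)-u_{m+1}(s)$ satisfies $(I+sH_m)d=sA_{m+1}u_{m+1}$. Hence
$$\langle w_1,d\rangle=\langle u_{m+1}+d,(I+sH_m)d\rangle\ge s\|u_{m+1}\|_{A_{m+1}}^2+\|d\|^2\ge\frac s{1+s}\|u_m\|_{A_{m+1}}^2,$$
where the last step uses the triangle and Cauchy–Schwarz inequalities. Put $J_m(s)=\mathbb E\langle w_1,u_m(s)\rangle\in[0,1]$. Since $A_{m+1}$ is independent of $u_m$,
$$\|u_m(s)\|_{\rm pop}^2\le(1+1/s)\big(J_m(s)-J_{m+1}(s)\big).$$
Summing gives (3), and letting $s\to\infty$ gives the second claim. For the third, take $s=\tau/m$. Since $|sJ_m'(s)|\le\frac14$, the differences $J_m(\tau/m)-J_{m+1}(\tau/m)$ sum over $\mathcal I$ to at most $1+\frac14\log2\le2$. ∎

### 5.2 GD and SGD

**Theorem 6.** *For every problem, every $n$, $W\in[n]$, $\eta$ and $T$, both GD and SGD satisfy*
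$$\frac1W\sum_{m\in\mathcal I}R_m\le C\log^2(2n)\,\Psi(n,W,\tau).$$
*In addition, $R_m^{\rm GD}\le C(1/\tau+\rho)$ for every $m\in\mathcal I$.*

The last assertion is the known bound (1), which the proof recovers. The claim for SGD rests on a comparison that holds at each sample size. Both results are proved in Appendix B.

**Lemma 7.** *For every problem and every $m,\eta,T$,*
$$0\le R_m^{\rm SGD}-R_m^{\rm GD}\le C\left(\frac1T+\frac{\eta\log^2(2m)}m\right).$$

Combining the upper and lower bounds shows that GD can overfit and then recover.

**Corollary 8.** *Take $\eta=1$ and the problem of Theorem 2 with $W=n$ and $\tau_0=n^2$. For at least $90\%$ of the sample sizes in $[n,2n)$, the risk of GD is $O(1/n)$ at $T=n$, is $\tilde\Omega(n^{-1/2})$ at $T=n^2$, and converges to at most $5/n$ as $T\to\infty$.*

*Proof.* The first two claims follow from Theorems 6 and 2. By Lemma 5, at most $n/10$ sample sizes have $R_m^\infty>5/n$. ∎

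**The dimension must be large.** Our finite-dimensional instances have dimension exponential in a power of $n$, and this is unavoidable. The matrix Chernoff bound (Tropp, 2012) says that the average of $m$ i.i.d. positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $B$, dominates $I/2$ except with probability $de^{-m/(8B)}$. Apply it to $(A+\lambda)^{-1/2}(A_i+\lambda)(A+\lambda)^{-1/2}$ with $\lambda=16\log(2dm)/m$, which we may assume is at most $1$. Then $A\preceq2\hat A_m+\lambda I$ except with probability $1/m$. Hence $R_m^{\rm GD}=O(1/\tau+\log(2dm)/m)$.

## 6 Proof Overviews

**The square root.** Up to a small discretization error, the output of GD is an inverse Laplace transform of the ridge path. It is therefore controlled by ridge regression with penalties near the imaginary axis. For positive penalties and $\tau\ge n$, Lemma 5 bounds the average risk by about $1/W$. Near the negative axis there is no telescoping, but stability still gives about $\rho$. The imaginary axis lies halfway between, so the three-lines theorem gives $\sqrt{\rho/W}$.

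**A threshold in the sample size.** The lower bound starts from the loss $(\sqrt\alpha\,x-y(z))^2$ of Zhang et al., which moves mass from a root coordinate to coordinates indexed by training examples. We continue this motion from single examples to pairs, triples and larger subsets, and call the result a *chain*. Its weights encode a threshold $\nu$. With more than $\nu$ examples, the training loss pins the root near zero. With fewer, the root is nearly free. With about $\nu-\Delta$ examples, the mass spreads to subsets of size about $n/\Delta$, where it has test loss about $1/\Delta$ per unit of squared norm. This takes a horizon of about $n^2/\Delta$, so we choose $\Delta\approx1/\rho$.

**Sharing the initial norm.** Covering the window takes $N\approx W/\Delta$ chains. A direct sum would give each a $1/N$ share of the squared norm and yield only $1/W$. Instead we couple the roots $x\in\mathbb C^N$, through a matrix $G$ in the norm and a matrix $Q$ in the loss. A penalty with argument $\theta$ then sees the matrix $M=e^{\mathrm i\theta}G+Q$.

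Up to a phase, $M$ can be a discrete derivative of any order below $\theta/\pi$. Such a matrix is lower triangular. When the first $j$ roots are free and the others are pinned, the solution is therefore the step $\mathbf 1_{\le j}$, so the chain nearest its threshold always has root value $1$. The squared norm needed is only about $N^{1-\theta/\pi}$. GD reaches $\theta\approx\pi/2$, which gives risk $\rho/\sqrt N\approx\sqrt{\rho/W}$. Momentum reaches $\theta\approx\pi$ and loses only logarithms.

## 7 Additional Related Work

The stability analysis of multi-pass SGD goes back to Hardt et al. (2016). For nonsmooth losses, Amir et al. (2021) and Burla and Livni (2026) prove that GD can overfit, using instances chosen for the sample size. Schliserman and Koren (2023) give tight bounds for separable classification, where there may be no finite minimizer. For scalar linear prediction, Srebro et al. (2010) give $\tilde O(1/n)$ bounds by uniform convergence, so our lower bounds need losses of higher rank. The distinction between worst-case rates and rates for one fixed distribution is classical (Antos and Lugosi, 1998; Bousquet et al., 2021).

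Ali et al. (2019) show that gradient flow has at most $1.69$ times the risk of ridge for estimation, in-sample prediction and Bayes prediction. Wu et al. (2025) show that tuned GD is no worse than ridge, up to constants, for a class of well-specified linear regression problems. In our setting, the averaged GD output can be polynomially worse than ridge at the same horizon. Zou et al. (2022) decompose the risk of multi-pass SGD into that of GD and a fluctuation term. Lemma 7 uses this decomposition and bounds the fluctuation at any rank. Attia and Koren (2021) study the instability of acceleration. Corollary 8 is a noiseless convex example of epoch-wise double descent (Nakkiran et al., 2020).

Several of our tools come from other work. Exponentially many coordinates indexed by subsets are standard in SCO lower bounds, following Shalev-Shwartz et al. (2010). Our resistance estimates on the subset lattice parallel the analysis of learning graphs by Belovs (2012). Li et al. (2024) use contour integrals to analyze spectral algorithms, and Trefethen (2020) describes the power-law loss of accuracy in analytic continuation. The matrix $M$ is a Toeplitz matrix with a Fisher–Hartwig singularity (see Böttcher and Silbermann, 1999).

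## 8 Conclusion

On realizable quadratic problems, GD and SGD can overfit by a polynomial factor at every large sample size. The risk that one problem can sustain is the geometric mean of $1/n$ and the stability bound, and it never exceeds $\tilde O(n^{-1/2})$ once $\eta T\ge n$. At most sample sizes, either a ridge penalty or training to convergence removes the effect. The exact logarithmic factors remain open.

## Appendix A. Missing Proofs from Section 4

Throughout this appendix, $L=\log n$ and $n\ge n_0$. Let $\phi(x)=(1-e^{-x})/x$, with $\phi(0)=1$. The main step is a lower bound for ridge regression with a complex penalty, proved in Appendix A.4.

**Lemma 9.** *Let $W\in[n]$, let $1\le\Delta\le n/4$ be an integer, and let $p=|p|e^{\mathrm i\theta}$ satisfy*
$$\frac\pi2-\frac1L\le\theta\le\pi-\frac1L,\qquad0<|p|\le\frac{\Delta}{L^{11}n^2}.$$
*There is a finite-dimensional problem such that, for every $m\in\mathcal I$,*
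$$\|p(p+\hat A_m)^{-1}w_1\|_{\rm pop}^2\ge\frac c{L^7\Delta}\left(1+\frac W\Delta\right)^{\theta/\pi-1}.$$

### A.1 Proof of Theorem 2

By Lemma 7 it suffices to treat GD. Write $\Phi=\min\{\rho,\sqrt{\rho/W}\}$.

Consider first the scalar problem $A_z=1/(2\tau_0)$, $w_1=1$. By Lemma 12 its output is at least $\phi(1)$, so its risk is at least $1/(12\tau)$. If $\tau_0<8L^{14}n$, then $\Phi\le\tau/n^2\le256L^{28}/\tau$, and this problem suffices.

Otherwise $\Phi\ge1/n$. Apply Lemma 9 with
$$\theta=\frac\pi2-\frac1L,\qquad|p|=\frac{L^3}{\tau_0},\qquad\Delta=\left\lceil\frac{L^{14}n^2}{\tau_0}\right\rceil.$$
Here $\Delta\le n/4$ and $\Delta\le3L^{14}/\rho$. Since $(1+W/\Delta)^{1/L}\le C$, we obtain
$$\|p(p+\hat A_m)^{-1}w_1\|_{\rm pop}^2\ge\frac c{L^7\sqrt{\Delta(\Delta+W)}}\ge cL^{-21}\Phi.$$

For $x\ge0$,
$$\frac p{p+x}=\int_0^\infty p^2se^{-ps}\phi(sx)\,ds.$$
On $[0,\tau]$ the kernel $p^2se^{-ps}$ has modulus at most $4L^6/\tau$. Since $\operatorname{Re}p\ge|p|/(2L)$, its absolute integral over $[\tau,\infty)$ is at most $4L^2(1+L^2/2)e^{-L^2/2}\le n^{-2}$. Also $\|\phi(s\hat A_m)w_1\|_{\rm pop}\le1$. The triangle inequality therefore gives
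$$\frac1\tau\int_0^\tau\|\phi(s\hat A_m)w_1\|_{\rm pop}\,ds\ge cL^{-6}\sqrt{L^{-21}\Phi}.$$

Lemma 13, with $\epsilon=n^{-2}$, now provides a problem for which $\|\phi(\tau\hat A_m)w_1\|_{\rm pop}^2\ge cL^{-33}\Phi$ for all $m\in\mathcal I$ and $\tau\in[\tau_0,2\tau_0]$. By Lemma 12 and $T^2\ge\tau$, this problem has
$$R_m^{\rm GD}\ge cL^{-33}\Phi-\frac1{8\tau}.$$
Its direct sum with the scalar problem, with respective weights $1/4$ and $3/4$, proves the theorem. ∎

### A.2 Proof of Theorem 3

For $2^k\ge n_0$ and $l\ge0$, take the problem of Theorem 2 with parameters $(n,W,\tau_0)=(2^k,2^k,2^l)$. Form the direct sum with weights $1/(4(k+1)^2(l+1)^2)$, which sum to less than one. Given $n$ and $\tau$, keep only the contribution of the block with $2^k\le n<2^{k+1}$ and $2^l\le\tau<2^{l+1}$. The claim follows because $\Psi(2^k,2^k,\tau)\ge\Psi(n,n,\tau)$. ∎

### A.3 Proof of Theorem 4

Write an eigenvalue of $\hat A_m$ as $x=4\sin^2(\omega/2)$ with $\omega\in[0,\pi/3]$. Along its eigenvector, $y_t=tw_t$ satisfies $y_{t+1}=(2-x)y_t-y_{t-1}$ and $y_0=0$. So the method multiplies this component of $w_1$ by $\sin(T\omega)/(T\sin\omega)$.

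Let $g(y)=\sin(\sqrt y)/\sqrt y$ and $\tau=T^2$. Both the multiplier and $g(\tau x)$ are $O(1/(T\omega))$. Their difference is also $O(\omega^2)$, because $\sqrt x/\omega$ and $\sin\omega/\omega$ are $1+O(\omega^2)$ and the derivative of $\sin(y)/y$ has modulus at most $2/y$. Taking the smaller bound gives
$$\|w_T-g(\tau\hat A_m)w_1\|\le CT^{-2/3}.\tag{4}$$

Apply Lemma 9 with $W=n$, $\theta=\pi-1/L$, $|p|=L^6/\tau$ and $\Delta=\lceil L^{17}\rceil$. Its lower bound is at least $cL^{-24}$. The Laplace transform of the sine gives
$$\frac p{p+x}=\int_0^\infty\frac p2e^{-\sqrt{ps}}g(sx)\,ds.$$
This kernel has modulus at most $L^6/(2\tau)$. Since $\operatorname{Re}\sqrt p\ge\sqrt{|p|}/(4L)$, its absolute integral over $[\tau,\infty)$ is at most $16L^2(1+L^2/4)e^{-L^2/4}\le n^{-2}$. As in Appendix A.1, Lemma 13 gives a problem with $\|g(\tau\hat A_m)w_1\|_{\rm pop}\ge cL^{-18}$ for all $m\in[n,2n)$. The error (4) is negligible because $T\ge n$. ∎

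### A.4 Proof of Lemma 9

We state two supporting lemmas, deduce Lemma 9, and then prove them.

Let $D$ be uniform on $\mathcal Z=[4n^2]$. For an integer $\nu\in[n,3n]$ and a vector $\psi=(\psi_U)_{U\subseteq\mathcal Z}$, define the *chain with threshold $\nu$* by
$$q_{\nu,z}(\psi)=\frac1{4n}\sum_{U\not\ni z,\ |U|\le\nu}\left|\sqrt{|U|+1}\,\psi_U-\sqrt{\nu-|U|}\,\psi_{U\cup\{z\}}\right|^2.$$
For fixed $z$ the pairs $\{U,U\cup\{z\}\}$ are disjoint, and $\nu+1\le4n$. Hence $q_{\nu,z}(\psi)\le\|\psi\|^2$.

Let $S$ consist of $m\in[n,2n)$ distinct examples, and put $\mathcal E_\nu=\frac1m\sum_{z\in S}q_{\nu,z}$. Call $\psi$ *symmetric* if it is supported on subsets of $S$ and depends there only on $|U|$.

**Lemma 10.** *There is an absolute constant $c_0>0$ such that the following hold for symmetric $\psi$.*

- *(a) If $m>\nu$, then $|\psi_\emptyset|^2\le CnL\,\mathcal E_\nu(\psi)$.*
- *(b) If $m<\nu$, there is a symmetric $h$ with $h_\emptyset=1$, $\mathcal E_\nu(h)=0$ and $\|h\|^2\le3n/(\nu-m)$.*
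- *(c) If $0<\nu-m\le2\Delta$, $|\psi_\emptyset|\ge\frac12$ and $\mathcal E_\nu(\psi)\le c_0/(nL)$, then $q_{\nu,z}(\psi)\ge cn/\Delta^2$ for every $z\notin S$.*

**Lemma 11.** *Let $N\le n$ and let $\theta$ be as in Lemma 9. There are a norm $\|\cdot\|_*$ on $\mathbb C^N$ and matrices $G,Q\succeq0$ such that, with $M=e^{\mathrm i\theta}G+Q$, the following hold for all $x\in\mathbb C^N$ and $j\in[N]$.*

- *(a) $\|x\|_G^2\ge\|x\|_*^2/(2L)$, $\ \|x\|_Q^2\le2L\|x\|_*^2$, and $\|x\|_{G+Q}^2\ge\|x\|_*^2$.*
- *(b) $|x_j|^2\le CL\|x\|_*^2$.*
- *(c) $|\langle x,M\mathbf 1\rangle|^2\le CLN^{1-\theta/\pi}\|x\|_*^2$.*
- *(d) The vector $r^j=M(\mathbf 1-\mathbf 1_{\le j})$ vanishes in its first $j$ coordinates, and $\|r^j\|^2\le CL$.*

*Proof of Lemma 9.*

**Thresholds.** Let $N=\lceil W/(2\Delta)\rceil+1$. For a shift $a\in\{1,2\}$, put
$$\nu_i=n+\big(2(N-i)+a\big)\Delta,\qquad i\in[N].$$
These thresholds decrease in $i$ and lie in $[n,3n]$. For each $m\in\mathcal I$ there are a shift $a$ and an index $j$ with
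$$\Delta\le\nu_j-m<2\Delta.\tag{5}$$
We build one problem for each shift and prove the bound whenever (5) holds. The direct sum of the two, with equal weights, then proves the lemma. Under (5), we have $\nu_i<m$ for $i>j$, and $\nu_i-m\ge(j-i+1)\Delta$ for $i\le j$.

**The problem.** Set
$$\mu=L^5n/\Delta,\qquad\sigma=\mu|p|\le1/(L^6n).$$
A parameter is a tuple $w=(\psi^1,\dots,\psi^N)$ of chain vectors, with roots $x=(\psi^1_\emptyset,\dots,\psi^N_\emptyset)$. Define its Hilbert norm and the losses by
$$\|w\|^2=\mu\|x\|_G^2+\sum_i\|\psi^i\|^2,\qquad\langle w,A_zw\rangle=\sigma\|x\|_Q^2+\sum_iq_{\nu_i,z}(\psi^i).$$
In an orthonormal basis this is an ordinary Euclidean problem. Lemma 11(a) gives $\sigma Q\preceq4L^2|p|\mu G\preceq\mu G$, so $0\preceq A_z\preceq I$.

Define $b\ne0$ by $\langle w,b\rangle=\sigma\langle x,M\mathbf 1\rangle$ for all $w$, and let $w_1=b/\|b\|$. The vector $b$ is supported on the roots. By Lemma 11(a) and (c),
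$$\|b\|^2\le CL^2\mu|p|^2N^{1-\theta/\pi}.\tag{6}$$

**An approximate solution.** Suppose the $m$ examples are distinct, and let $u=(p+\hat A_m)^{-1}b$. Each component of $u$ is symmetric. Indeed, neither the norm nor the empirical loss couples subsets of $S$ to other coordinates, and both are invariant under permutations of $S$, which fix $b$.

Writing $\mathcal E_\nu(\cdot,\cdot)$ for the sesquilinear form of $\mathcal E_\nu$, we have
$$\langle w,(p+\hat A_m)w'\rangle=\sigma\langle x,Mx'\rangle+\sum_i\Big(p\langle\psi^i,\psi'^i\rangle+\mathcal E_{\nu_i}(\psi^i,\psi'^i)\Big).$$
Define
$$\mathcal D(w)^2=\sigma\|x\|_*^2+\sum_i\Big(|p|\|\psi^i\|^2+\mathcal E_{\nu_i}(\psi^i)\Big).$$
Multiplying by $e^{-\mathrm i\theta/2}$, taking real parts and using Lemma 11(a) gives
$$|\langle w,(p+\hat A_m)w\rangle|\ge\cos(\theta/2)\,\mathcal D(w)^2\ge\frac{\mathcal D(w)^2}{4L}.\tag{7}$$

Let $u^0=(h^1,\dots,h^j,0,\dots,0)$, where $h^i$ is given by Lemma 10(b) for the threshold $\nu_i$. Its roots are $\mathbf 1_{\le j}$, and $\mathcal E_{\nu_i}(\cdot,h^i)=0$. So the error $d=u-u^0$ satisfies
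$$\langle w,(p+\hat A_m)d\rangle=\sigma\langle x,r^j\rangle-p\sum_{i\le j}\langle\psi^i,h^i\rangle.\tag{8}$$
Let $w$ have symmetric components. Lemma 10(a) gives $\sum_{i>j}|x_i|^2\le CnL\,\mathcal D(w)^2$, and Lemma 10(b) gives $\sum_{i\le j}\|h^i\|^2\le CnL/\Delta$. By Lemma 11(d) and Cauchy–Schwarz, the modulus of (8) is at most
$$C\left(\sigma L\sqrt n+\sqrt{|p|nL/\Delta}\right)\mathcal D(w)\le\frac{C\sqrt\sigma}{L^2}\,\mathcal D(w).$$
Taking $w=d$ and using (7), we obtain
$$\mathcal D(d)^2\le C\sigma/L^2.\tag{9}$$

**The test loss.** By (9) and Lemma 11(b), the $j$-th root of $d$ has squared modulus at most $C/L\le1/4$. Hence the root of the $j$-th component $u^j$ has modulus at least $1/2$. Also,
$$\mathcal E_{\nu_j}(u^j)=\mathcal E_{\nu_j}(d^j)\le\frac C{L^8n}\le\frac{c_0}{nL}.$$
Lemma 10(c) gives $\langle u,A_zu\rangle\ge cn/\Delta^2$ for every $z\notin S$. The sample and an independent test example are all distinct with probability at least $1-\binom{2n}2/(4n^2)\ge1/2$. With (6), this yields
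$$\|p(p+\hat A_m)^{-1}w_1\|_{\rm pop}^2\ge\frac{c|p|^2n}{\|b\|^2\Delta^2}\ge\frac c{L^7\Delta N^{1-\theta/\pi}}.$$
The lemma follows because $N\le2(1+W/\Delta)$. ∎

*Proof of Lemma 10.* For $U\subseteq S$ with $|U|=k$, write $\psi_U=\psi_k\binom mk^{-1/2}$. Then $\|\psi\|^2=\sum_k|\psi_k|^2$. The identity $\binom mk(m-k)=\binom m{k+1}(k+1)$ gives
$$\mathcal E_\nu(\psi)=\frac1{4nm}\sum_{k=0}^{\min\{\nu,m-1\}}(k+1)\left|\sqrt{m-k}\,\psi_k-\sqrt{\nu-k}\,\psi_{k+1}\right|^2.$$
For $k\le\min\{m,\nu\}$, put
$$h_k=\prod_{l=0}^{k-1}\sqrt{\frac{m-l}{\nu-l}},\qquad\chi_k=\frac{\psi_k}{h_k},\qquad\gamma_k=\frac{(k+1)(m-k)h_k^2}{4nm}.$$
If $m>\nu$, also put $\chi_{\nu+1}=0$. Then $\mathcal E_\nu(\psi)=\sum_k\gamma_k|\chi_k-\chi_{k+1}|^2$ over the same range of $k$. By Cauchy–Schwarz,
$$|\chi_k-\chi_0|^2\le\mathcal E_\nu(\psi)\sum_{l<k}\frac1{\gamma_l}.\tag{10}$$

(a) Here $(m-k)h_k^2=m\prod_{l<k}\frac{m-1-l}{\nu-l}\ge m$, so $\gamma_k\ge(k+1)/(4n)$. Apply (10) with $k=\nu+1$.

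(b) The symmetric vector with level coordinates $h_k$ has zero energy, and $h_k^2\le(m/\nu)^k$. Sum the geometric series.

(c) Let $K=\lfloor n/(8\Delta)\rfloor$. For $k\le K$ we have $h_k^2\ge1-4k\Delta/n\ge\frac12$ and $\gamma_k\ge(k+1)/(16n)$. If $c_0$ is small enough, (10) gives $|\chi_k|\ge\frac14$, and so $|\psi_k|^2\ge\frac1{32}$. For $z\notin S$, all coordinates $\psi_{U\cup\{z\}}$ vanish. Therefore
$$q_{\nu,z}(\psi)=\frac1{4n}\sum_{k=0}^m(k+1)|\psi_k|^2\ge\frac{(K+1)^2}{256n}\ge\frac{cn}{\Delta^2}.\qquad∎$$

*Proof of Lemma 11.* Let $\alpha=(\theta-2/L)/\pi$, so that
$$\frac12-\frac3{\pi L}\le\alpha\le1-\frac3{\pi L}.$$
Write $\hat x(\xi)=\sum_kx_ke^{\mathrm ik\xi}$. The Toeplitz matrix with symbol $s$ is the matrix of the form $(x,x')\mapsto\frac1{2\pi}\int_{-\pi}^\pi s\,\overline{\hat x}\,\hat x'\,d\xi$. Let $M$ have the symbol
$$s(\xi)=e^{\mathrm i\theta/2}(1-e^{\mathrm i\xi})^\alpha,\qquad\text{and put}\qquad\|x\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|s|\,|\hat x|^2\,d\xi.$$

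(a) Since $|\arg(1-e^{\mathrm i\xi})|\le\pi/2$, the argument $\varphi$ of $s$ lies in $[1/L,\theta-1/L]$. We have
$$s=e^{\mathrm i\theta}\,\frac{|s|\sin\varphi}{\sin\theta}+\frac{|s|\sin(\theta-\varphi)}{\sin\theta}.$$
Take the two fractions as the symbols of $G$ and $Q$. All three sines lie in $[1/(2L),1]$. The two symbols sum to at least $|s|$ by the triangle inequality. This proves (a).

(b) By Cauchy–Schwarz, $|x_j|^2\le\|x\|_*^2\cdot\frac1{2\pi}\int|s|^{-1}\le C\|x\|_*^2/(1-\alpha)$.

(c) We have $|\langle x,M\mathbf 1\rangle|\le\|x\|_*\|\mathbf 1\|_*$. Since $N^{1/L}\le e$,
$$\|\mathbf 1\|_*^2\le C\int_0^\pi\xi^\alpha\min\{N,1/\xi\}^2\,d\xi\le\frac{CN^{1-\alpha}}{1-\alpha}\le CLN^{1-\theta/\pi}.$$

(d) The symbol has only nonnegative frequencies, so $M$ is lower triangular and the first $j$ coordinates of $r^j$ vanish. For $k\ge0$, the coordinate $r^j_{j+1+k}$ is $e^{\mathrm i\theta/2}$ times the $k$-th Taylor coefficient of $(1-\zeta)^{\alpha-1}$. This coefficient is $\prod_{l=1}^k(1-\alpha/l)\le(k+1)^{-\alpha}$. Hence $\|r^j\|^2\le\sum_{k=1}^Nk^{-2\alpha}\le CL$. ∎

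## Appendix B. Missing Proofs from Section 5

### B.1 Proof of Theorem 6

Since $\Psi\ge1/n$ and $T\ge\tau$, Lemma 7 reduces the theorem to GD. By Lemma 12, it suffices to bound $Y^2$, where
$$Y=\Big(\frac1W\sum_{m\in\mathcal I}\|\phi(\tau\hat A_m)w_1\|_{\rm pop}^2\Big)^{1/2}.$$
Consider the function $V(\zeta)=W^{-1/2}\big(A^{1/2}u_m(\zeta)\big)_{m\in\mathcal I}$, with values in the Hilbert space of square-integrable random tuples. It is holomorphic on $\mathbb C\setminus(-\infty,0]$.

**Stability at complex penalties.** Write $\zeta=re^{\mathrm i\theta}$ and $\kappa=\cos(\theta/2)$. For $x\ge0$ we have $|1+\zeta x|\ge\kappa(1+rx)$. The identity
$$u_m=u_{m+1}+\zeta(I+\zeta H_m)^{-1}A_{m+1}u_{m+1}$$
gives $\|u_m\|_{A_{m+1}}\le(1+r/\kappa)\|u_{m+1}\|_{A_{m+1}}$. By exchangeability,
$$\mathbb E\|u_{m+1}\|_{A_{m+1}}^2=\frac{\mathbb E\|u_{m+1}\|_{H_{m+1}}^2}{m+1}\le\frac1{4\kappa^2rn}.$$
Together with $\|u_m\|\le1/\kappa$, this yields
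$$\|V(\zeta)\|^2\le\kappa^{-4}\min\left\{1,\frac{(1+r)^2}{rn}\right\}.\tag{11}$$

**Laplace inversion.** Put $t=\tau/n$ and $t_m=\tau/m\in[t/2,t]$. The Laplace transform of $s\mapsto s\phi(sx)$ is $1/(p(p+x))$. Inverting along the line $p=1/t+\mathrm iy$ gives the absolutely convergent integral
$$\phi(\tau\hat A_m)w_1=\frac1{2\pi t_m}\int_{\mathbb R}\frac{e^{t_mp}}{p^2}\,u_m(1/p)\,dy.$$
By Minkowski's inequality and a change of variables, respectively,
$$Y\le\frac Ct\int_{\mathbb R}\frac{\|V(1/p)\|}{|p|^2}\,dy,\qquad\frac1t\int_{\mathbb R}|p|^{a-2}\,dy\le Ct^{-a}\quad\text{for }|a|\le\tfrac12.\tag{12}$$
On this line $\kappa^2\ge\frac12$, so (11) and (12) give $Y^2\le C(1/t+t)/n=C(1/\tau+\tau/n^2)$. Since also $Y\le1$, we get $Y^2\le C(1/\tau+\rho)$. Applied to a window of length one, this proves the last assertion of the theorem. It also proves the first when $W\rho\le1$.

**Interpolation.** Now let $W\rho>1$, so that $t>1$. Define
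$$\omega(\zeta)=\frac{\sqrt\zeta}{(1+\sqrt\zeta)(1+\sqrt{\zeta/t})}.$$
Since $\operatorname{Re}\sqrt\zeta\ge0$,
$$\frac14\cdot\frac r{(1+r)(1+r/t)}\le|\omega(\zeta)|^2\le\frac r{(1+r)(1+r/t)}.$$
On the positive axis, (3) gives $\|\omega V\|^2\le1/W$. Put $\Lambda=\log(eW\rho)\ge1$. On the sector $|\theta|\le\pi-1/\Lambda$ we have $\kappa\ge1/(4\Lambda)$. There, (11) and $(1+r)/(1+r/t)\le t$ give $\|\omega V\|^2\le256\Lambda^4\rho$.

Apply Hadamard's three-lines theorem in the variable $\log\zeta$, separately to the upper and lower halves of the sector. For $|\theta|\le\pi/2$ it gives
$$\|\omega V\|^2\le\frac1W\big(256\Lambda^4W\rho\big)^\beta,\qquad\beta=\frac{\pi/2}{\pi-1/\Lambda}\le\frac12+\frac1{4\Lambda}.$$
The right side is at most $C\Lambda^2\sqrt{\rho/W}$. On the line of integration, $r=1/|p|\le t$, so $|\omega(1/p)|^{-2}\le8(1+|p|)$. Substituting into (12) gives $Y\le C\Lambda(\rho/W)^{1/4}$. Finally, $\Lambda\le\log(en)$. ∎

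### B.2 Proof of Lemma 7

Write $\hat A=\hat A_m$, let $w_t$ be the SGD iterates, and put $v=w_{\rm SGD}-w_{\rm GD}$. Unrolling the recursion gives
$$v=\frac1T\sum_{t<T}P_t(\hat A)(\hat A-A_{i_t})w_t,\qquad P_t(x)=\eta\sum_{k=0}^{T-t-1}(1-\eta x)^k.$$
Given $S$, the summands are martingale differences. Hence $R_m^{\rm SGD}-R_m^{\rm GD}=\frac12\|v\|_{\rm pop}^2\ge0$.

We use three elementary facts. First, $xP_t(x)^2\le\tau$ on $[0,1]$. Second, $\|w_{t+1}\|^2\le\|w_t\|^2-\eta\|w_t\|_{A_{i_t}}^2$, so the numbers $\ell_t=\mathbb E\|w_t\|_{\hat A}^2$ satisfy $\sum_t\ell_t\le1/\eta$. By exchangeability, also $\ell_t=\mathbb E\|w_t\|_{A_1}^2$. Third, if $A_i\preceq mB$ and $B\preceq I$, then for any real continuous function $g$,
$$\|g(B)A_iy\|^2\le m\sup_{x\in[0,1]}\big(xg(x)^2\big)\,\|y\|_{A_i}^2.\tag{13}$$
These facts give $\mathbb E\|v\|^2\le m/T$ and $\mathbb E\|v\|_{\hat A}^2\le1/T$. The first bound proves the lemma when $\tau\ge m^2$, so assume $\tau<m^2$.

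Replace $z_1$ by an independent copy, keep the indices $i_t$, and mark the resulting quantities with primes. Since $v'$ is independent of $A_1$, exchangeability gives
$$\|v\|_{\rm pop}^2=\mathbb E\|v'\|_{A_1}^2\le\frac2T+2\mathbb E\|v-v'\|^2.$$
Orthogonality of martingale differences gives
$$\mathbb E\|v-v'\|^2\le\frac1{T^2}\sum_{t<T}\mathbb E\big\|P_t(\hat A)A_{i_t}w_t-P_t(\hat A')A'_{i_t}w'_t\big\|^2.\tag{14}$$
The event $i_t=1$ has probability $1/m$. By (13), these events contribute at most $4/T$ to (14).

When $i_t\ne1$, put $B=\frac1m\sum_{i=2}^mA_i$ and $d_t=w_t-w_t'$. The vector in (14) then equals
$$P_t(B)A_{i_t}d_t+\big(P_t(\hat A)-P_t(B)\big)A_{i_t}w_t-\big(P_t(\hat A')-P_t(B)\big)A_{i_t}w_t'.$$
At the cost of a factor $3$, we bound the three contributions separately. The last two are equal by symmetry.

**The first term.** If $i_t\ne1$, then $\|d_{t+1}\|^2\le\|d_t\|^2-\eta\|d_t\|_{A_{i_t}}^2$. If $i_t=1$, then $\|d_{t+1}\|\le\|d_t\|+\eta a_t$, where $a_t=\|w_t\|_{A_1}+\|w_t'\|_{A_1'}$. By induction,
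$$\|d_T\|^2+\eta\sum_{t<T,\ i_t\ne1}\|d_t\|_{A_{i_t}}^2\le\Big(\eta\sum_{t<T}a_t\,\mathbb 1\{i_t=1\}\Big)^2.$$
Split each indicator into its mean $1/m$ and a martingale difference. Since $\mathbb Ea_t^2\le4\ell_t$, the right side has expectation at most $8(\tau/m^2+\eta/m)$. By (13), the first term contributes at most
$$\frac{m\tau}{\eta T^2}\cdot8\left(\frac\tau{m^2}+\frac\eta m\right)=8\left(\frac\eta m+\frac\eta T\right).$$

**The second term.** Let $y_k=(I-\eta\hat A)^kA_{i_t}w_t$. Unrolling $y_{k+1}=(I-\eta B)y_k-\frac\eta mA_1y_k$ gives
$$\big\|(P_t(\hat A)-P_t(B))y_0\big\|\le\frac{\tau\eta}m\sum_{k<T}\|y_k\|_{A_1}.$$
We now drop the restriction $i_t\ne1$. Exchangeability and (13) give
$$\mathbb E\|y_k\|_{A_1}^2=\mathbb E\|y_k\|_{\hat A}^2\le m\min\{1,1/(\eta k)\}^2\ell_t.$$
By Minkowski's inequality, the second term has second moment at most $\tau^2(2+\log\tau)^2\ell_t/m$. It therefore contributes at most $\eta(2+\log\tau)^2/m$ to (14). Since $\tau<m^2$, the lemma follows. ∎

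## Appendix C. Minor Proofs

### C.1 Discretization

**Lemma 12.** *We have $w_{\rm GD}=g(\hat A_m)w_1$ for a polynomial $g$ with $0\le g(x)-\phi(\tau x)\le1/(2T)$ on $[0,1]$.*

*Proof.* With $y=\eta x\in[0,1]$, we have $g(x)=(1-(1-y)^T)/(Ty)$. Hence
$$0\le g(x)-\phi(\tau x)=\frac{e^{-Ty}-(1-y)^T}{Ty}\le\frac y2e^{-(T-1)y}\le\frac e2ye^{-Ty}\le\frac1{2T}.\qquad∎$$

### C.2 Passing to a Prescribed Horizon

**Lemma 13.** *Let $g:[0,\infty)\to[-1,1]$ be Lipschitz, and let $\epsilon,\tau_1>0$. Given a finite-dimensional problem, put $\Gamma_m(s)=\|g(s\hat A_m)w_1\|_{\rm pop}$. There is another finite-dimensional problem, marked with primes, such that for all $m$ and all $0<\tau\le\tau_1$,*
$$\|g(\tau\hat A_m')w_1'\|_{\rm pop}\ge\frac1{2\tau}\int_0^\tau\Gamma_m(s)\,ds-\epsilon.$$

*Proof.* Take the direct sum of $K$ copies with equal weights, and multiply the losses of copy $k$ by $v_k^2$, where $v_k=k/K$. Then
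$$\|g(\tau\hat A_m')w_1'\|_{\rm pop}=\Big(\frac1K\sum_kv_k^2\,\Gamma_m(v_k^2\tau)^2\Big)^{1/2}\ge\frac1K\sum_kv_k\Gamma_m(v_k^2\tau).$$
The last expression is a Riemann sum for $\int_0^1v\,\Gamma_m(v^2\tau)\,dv=\frac1{2\tau}\int_0^\tau\Gamma_m(s)\,ds$. The functions $\Gamma_m$ are bounded by $1$ and share a Lipschitz constant. So the sums converge uniformly in $m$ and $\tau\le\tau_1$, and a large $K$ suffices. ∎

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares. AISTATS, 2019.
- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- A. Belovs. Span programs for functions with constant-sized 1-certificates. STOC, 2012.
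- A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. STOC, 2021.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- N. Flammarion and F. Bach. From averaging to acceleration, there is only a step-size. COLT, 2015.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv preprint, 2024.
- P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak and I. Sutskever. Deep double descent: where bigger models and more data hurt. ICLR, 2020.
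- K. Nikolakakis, F. Haddadpour, A. Karbasi and D. Kalogerias. Beyond Lipschitz: sharp generalization and excess risk bounds for full-batch GD. ICLR, 2023.
- M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. arXiv:2303.01135, 2023.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 2020.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
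- P. Zhang, J. Teng and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.
- D. Zou, J. Wu, V. Braverman, Q. Gu and S. M. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. arXiv:2203.03159, 2022.
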